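# A Short Proof of Asymptotic Normality for Network-linked Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chakraborty and Lunde proved that a bias-corrected least squares estimator is asymptotically normal when its covariates include local subgraph counts from a sparse graphon. They also gave two companion theorems for ordinary least squares. We derive all three from one second-moment calculation, which does not depend on the shapes of the subgraphs and uses no limit theory for U-statistics or network moments. Our sparsity condition is implied by theirs, and it is strictly weaker for cliques on four or more vertices.

The calculation also gives the order of the least squares bias. This shows that one case of one companion theorem needs an additional hypothesis, which we supply. We also give a one-paragraph proof of their representation theorem for regression arrays.

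## 1 Introduction

When observations are linked by a network, a node's position in it is often summarized by the number of stars, triangles or other motifs that contain the node. These counts are natural regression covariates. They are also noisy and dependent across nodes, so the usual theory for least squares does not apply.

Li, Chakraborty and Lunde [12], henceforth LCL, study this problem without assuming a linear model. Their central result, Theorem 3.4, states that a bias-corrected estimator is asymptotically normal around the projection parameter of the noiseless covariates. Their Theorems 3.1 and 3.2 treat ordinary least squares (OLS).

The difficulty lies in the Gram matrix, whose entries are averages of products of local counts. LCL expand each product into global counts of merged motifs and analyze these according to their shapes. We leave the products unexpanded. The variance of an entry then involves four copies of motifs. If these are added one at a time, each meets its predecessors in a subgraph of an *original* motif, so merged motifs never have to be examined. Table 1 compares the two arguments.

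**Table 1.** Comparison of the proofs

| Step | LCL | This paper |
|---|---|---|
| Products of counts | Expanded over isomorphism classes | Not expanded |
| Linear and quadratic entries | Separate lemmas | One lemma |
| Edge noise and latent variation | Treated separately | One projection |
| Forests, cycles, other motifs | Case analysis in each estimate | No cases in the estimates |
| Limit theory used | Network moments and U-statistics | The i.i.d. central limit theorem |

### 1.1 Related Work

Projection onto sums of independent variables is due to Hoeffding [8] and Hájek [7]. Central limit theorems for dissociated arrays go back to Silverman [16]. Counting configurations of copies by their overlaps, and adding copies one at a time, are standard in random graph theory; see Ruciński [15] and Janson, Łuczak and Ruciński [10]. We claim no novelty for these devices.

For sparse graphons, Bickel, Chen and Levina [2] prove asymptotic normality of global subgraph frequencies. Maugis [14] studies rooted counts and averages of Lipschitz functions of them, under sparsity conditions of the type used below. Chatterjee et al. [4] show that the same threshold determines when latent variation dominates edge noise in a nondegenerate global count. These papers do not treat the Gram matrix of local counts.

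Cai [3] studies bias and its correction in regressions on centrality measures in sparse networks. Li and Lunde [13] consider network-derived covariates when the regression sample is a vanishing fraction of the network. The model, the targets and the bias correction used here are those of LCL.

### 1.2 Our Contribution and Organization

Section 2 describes the model and states the representation theorem. Section 3 states one central limit theorem, recovers LCL's three theorems from it, and shows that its bias bound is sharp. Proofs are in the Supplement, and they use no result of LCL. We do not revisit their results on the bootstrap, spectral embeddings or down-sampling.

LCL's Theorems 2.1, 3.2 and 3.4, and cases (a) and (c) of their Theorem 3.1, are obtained in full. Case (b) of their Theorem 3.1 is false as printed. We give a counterexample and prove the corrected statement.

## 2 Problem Setup

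### 2.1 Jointly Exchangeable Regression Arrays

Let $Y_i\in\mathbb R$ be responses, $X_i\in\mathbb R^p$ covariates and $A$ an adjacency matrix. The array $V_{ij}=(Y_i,X_i,Y_j,X_j,A_{ij})$, indexed by distinct $i,j\in\mathbb N$, is *jointly exchangeable* if relabeling the nodes preserves its law. Let $\alpha$, $(\xi_i)$ and $(\eta_{ij})_{i<j}$ be independent and uniform on $[0,1]$, and put $\eta_{ji}=\eta_{ij}$.

**Theorem 1** (Representation of Regression Arrays; LCL Theorem 2.1). *If $V$ is jointly exchangeable, there are Borel maps $h$ and $g$ such that*
$$
(V_{ij})_{i\ne j}=\big(h(\alpha,\xi_i),\,h(\alpha,\xi_j),\,g(\alpha,\xi_i,\xi_j,\eta_{ij})\big)_{i\neq j}\quad\text{in distribution}.
$$

Like LCL, we start from the classical Aldous–Hoover theorem. One use of Fubini's theorem then replaces their three lemmas and their comparison of conditional laws. Theorem 1 motivates the following model but is not used afterwards.

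**Assumption 1** (Sparse Graphon Model). The triples $\tau_i=(Y_i,X_i,\xi_i)$ are i.i.d. and independent of $(\eta_{ij})$, and $X_{i1}=1$. For $i\ne j$ in $[n]$,
$$A_{ij}=\mathbf 1\{\eta_{ij}\le\rho_n w(\xi_i,\xi_j)\}.$$
Here $\rho_n\to0$, and $w\ge0$ is symmetric and bounded with integral one.

Write $\lambda_n=n\rho_n$ and $\tau=(\tau_1,\dots,\tau_n)$. Throughout, $n$ is large enough that $\rho_n\|w\|_\infty\le1/2$.

### 2.2 Local Counts, Targets and Estimators

A graph $F$ has vertex set $V(F)$, $v(F)$ vertices and $e(F)$ edges. We write $\operatorname{avg}$ for the mean over a finite set.

Fix motifs $\mathcal R_1,\dots,\mathcal R_d$ without isolated vertices, where $\mathcal R_j$ has $r_j$ vertices and $s_j\geq 1$ edges. Let $\mathcal C_j(i)$ be the set of copies of $\mathcal R_j$ in the complete graph on $[n]$ that contain $i$. For a *rooted* count, keep only the copies in which $i$ has a prescribed position, such as the center of a star. Define
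$$
B(F)=\prod_{\{l,m\}\text{ edge of }F}\frac{A_{lm}}{\rho_n},\qquad 
T=\frac{\hat\rho_n}{\rho_n}=\operatorname*{avg}_{l<m}\frac{A_{lm}}{\rho_n},
$$
$$
\check Z_{ij}=\operatorname*{avg}_{F\in\mathcal C_j(i)}B(F),\qquad 
\widehat Z_{ij}=T^{-s_j}\check Z_{ij},\qquad 
Z_{ij}=E(\check Z_{ij}\mid\xi_i).
$$
Thus $\widehat Z_{ij}$ is the observed local frequency, taken to be zero if the graph is empty, and $Z_{ij}$ is its noiseless version.

Put $L_i=(X_i,Z_i)$, $\widehat L_i=(X_i,\widehat Z_i)$, $\Lambda=E(L_1L_1^{\mathsf T})$ and $\gamma=E(L_1Y_1)$. The two targets are
$$
\beta^*=\Lambda^{-1}\gamma,\qquad 
\widetilde\beta=\{E(\widehat L_1\widehat L_1^{\mathsf T})\}^{-1}E(\widehat L_1Y_1).
$$
The OLS estimator is $\widehat\beta=\widehat\Lambda^{-1}\widehat\gamma$, where $\widehat\Lambda=\operatorname{avg}_i\widehat L_i\widehat L_i^{\mathsf T}$ and $\widehat\gamma=\operatorname{avg}_i\widehat L_iY_i$. The bias-corrected estimator $\widehat\beta_{\rm mod}$ replaces the entry $\operatorname{avg}_i\widehat Z_{ij}\widehat Z_{ik}$ of $\widehat\Lambda$ by
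$$
S_{n,jk}=T^{-s_j-s_k}\operatorname{avg}\,B(F)B(F'). \tag{1}
$$
This average runs over all $i$, $F\in\mathcal C_j(i)$ and $F'\in\mathcal C_k(i)$ with $V(F)\cap V(F')=\{i\}$.

To recover LCL's form of $S_{n,jk}$, group the terms of (1) by the isomorphism type $\mathcal M$ of $F\cup F'$. By symmetry, every copy of $\mathcal M$ occurs equally often. Hence (1) equals their $\sum_{\mathcal M}C^{\mathcal M}\widehat Q(\mathcal M)$, where $C^{\mathcal M}$ is the proportion of terms of type $\mathcal M$ and $\widehat Q(\mathcal M)$ is its global frequency.

## 3 Main Results

### 3.1 Inference with Local Subgraph Counts

The motifs affect the sparsity condition only through the number
$$
\varepsilon_n=\max\big\{n^{1-v(H)}\rho_n^{-e(H)}:\ H\text{ is a subgraph of some }\mathcal R_j,\ v(H)\ge2\big\}. \tag{2}
$$
Taking $H$ to be an edge shows that $\varepsilon_n\ge1/\lambda_n$, so $1/n=o(\varepsilon_n)$.

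**Theorem 2** (Asymptotic Normality of the OLS and Bias-corrected Estimators). *Under Assumption 1, let $\Lambda$ be invertible, $E(Y_1^4+\|X_1\|^4)<\infty$ and $\varepsilon_n\to0$. With $\Sigma_\beta$ defined in (S6), the following hold.*

*(a) $n^{1/2}(\widehat\beta_{\rm mod}-\beta^*)\to N(0,\Sigma_\beta)$ in distribution.*

*(b) $n^{1/2}(\widehat\beta-\widetilde\beta)\to N(0,\Sigma_\beta)$ in distribution.*

*(c) $\widetilde\beta-\beta^*=O(\varepsilon_n)$. Hence $n^{1/2}(\widehat\beta-\beta^*)\to N(0,\Sigma_\beta)$ in distribution if $\varepsilon_n=o(n^{-1/2})$.*

### 3.2 Comparison of Sparsity Conditions

Let $R=\max_jr_j$. LCL's hypotheses distinguish three kinds of motif, and (2) is easy to bound for each.

1. *Forests.* Here $e(H)\le v(H)-1$, so each term of (2) is at most $1/\lambda_n$ once $\lambda_n\ge1$.
2. *Simple cycles.* A cycle of length $r$ contributes $n/\lambda_n^r$. Its proper subgraphs are forests.
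3. *Other motifs.* If one is present, then $R\ge4$, and all three LCL theorems assume $\lambda_n\gg n^{1-2/(2R-1)}$. Since $e(H)\le v(v-1)/2$ with $v=v(H)\le R$, every term of (2) is eventually at most
$$(n\rho_n^{v/2})^{1-v}\le n^{-(v-1)\{1-v/(2R-1)\}}\le n^{-5/7}.$$

Besides the condition in item 3, LCL's Theorems 3.4 and 3.2 assume $\lambda_n\to\infty$ for forests and $\lambda_n^r\gg n$ for cycles. So $\varepsilon_n\to0$, and these theorems follow from parts (a) and (b). Our condition can be strictly weaker. For the clique on four vertices it reads $\lambda_n\gg n^{1/2}$, in place of $\lambda_n\gg n^{5/7}$.

LCL's Theorem 3.1 centers $\widehat\beta$ at $\beta^*$. Its case (a) concerns forests with $\lambda_n\gg n^{1/2}$, and its case (c) falls under item 3. In both cases $\varepsilon_n=o(n^{-1/2})$, so Theorem 2(c) applies.

Its case (b) concerns forests and cycles and assumes $\lambda_n^r\gg n^{3/2}$ for each cycle. This gives $\varepsilon_n=o(n^{-1/2})$ provided that also $\lambda_n\gg n^{1/2}$. The proviso is automatic if one of the cycles is a triangle. The next result shows that it cannot be dropped in general.

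**Proposition 3** (Sharpness of the Bias Bound). *Take any single motif with its unrooted count. Let $X_i=1$, $w(x,y)=4xy$ and $Y_i=Z_i$, and suppose $\varepsilon_n\to0$. Then the hypotheses of Theorem 2 hold, and the slopes satisfy $\beta^*_{\rm z}-\widetilde\beta_{\rm z}\ge c\,\varepsilon_n$ for some $c>0$ and all large $n$.*

For the four-cycle with $\lambda_n=n^{2/5}$, we have $\lambda_n^4\gg n^{3/2}$ and $\varepsilon_n=n^{-2/5}$. Theorem 2(b) and Proposition 3 then give $n^{1/2}(\widehat\beta_{\rm z}-\beta^*_{\rm z})\to-\infty$ in probability. This contradicts LCL's Theorem 3.1(b) as printed. The bias comes from pairs of cycles that share a single edge.

## 4 Discussion

The bias correction discards the pairs of copies that meet away from their common node. These pairs shift the mean of the Gram matrix by $O(\varepsilon_n)$, while their fluctuations are only $O_P\{(\varepsilon_n/n)^{1/2}\}$. This explains why the two estimators have the same limiting covariance, and why only OLS needs a denser graph to target $\beta^*$. When $\varepsilon_n$ does not vanish, the results of [4] suggest that edge noise enters the limit. We leave that regime open.

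## References

1. Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.
2. Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2280–2301.
3. Cai, Y. (2022). Linear regression with centrality measures. arXiv:2210.10024.
4. Chatterjee, S., Chatterjee, A., Chakraborty, A. and Bhattacharya, B. B. (2025). Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.
5. Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493–507.
6. Dubhashi, D. and Panconesi, A. (2009). *Concentration of Measure for the Analysis of Randomized Algorithms.* Cambridge University Press.
7. Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39, 325–346.
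8. Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.
9. Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.
10. Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs.* Wiley.
11. Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer.
12. Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.
13. Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.
14. Maugis, P.-A. (2020). Central limit theorems for local network statistics. arXiv:2006.15738.
15. Ruciński, A. (1988). When are small subgraphs of a random graph normally distributed? *Probab. Theory Related Fields* 78, 1–10.
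16. Silverman, B. W. (1976). Limit theorems for dissociated random variables. *Adv. Appl. Probab.* 8, 806–819.

# Supplementary Material

## S1 Proofs for Section 2

We use the Aldous–Hoover theorem [1, 9]; see [11, Theorem 7.22]. It states that a jointly exchangeable array $(V_{ij})_{i\ne j}$, indexed by $\mathbb N$ and with values in a Euclidean space, has the law of $(f(\alpha,\xi_i,\xi_j,\eta_{ij}))_{i\ne j}$ for some Borel $f$. The version in [11] also allows diagonal entries, and Theorem 1 can be read off from it by placing $(Y_i,X_i)$ on the diagonal. The proof below needs only the off-diagonal statement, which is the one LCL use.

*Proof of Theorem 1.* Split $f=(f_1,f_2,g)$ according to the blocks $(Y_i,X_i)$, $(Y_j,X_j)$ and $A_{ij}$. Since $V_{12}$ and $V_{13}$ have the same first block,
$$f_1(\alpha,\xi_1,\xi_2,\eta_{12})=f_1(\alpha,\xi_1,\xi_3,\eta_{13})\quad\text{almost surely}.$$
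By Fubini's theorem, this remains true when $(\xi_3,\eta_{13})$ is replaced by some fixed point $(u,t)$. Put $h(a,x)=f_1(a,x,u,t)$. The vectors $(\alpha,\xi_i,\xi_j,\eta_{ij})$ all have the same law, so $f_1(\alpha,\xi_i,\xi_j,\eta_{ij})=h(\alpha,\xi_i)$ almost surely for every $i\ne j$. The second block of $V_{ij}$ is the first block of $V_{ji}$, so $f_2(\alpha,\xi_i,\xi_j,\eta_{ij})=h(\alpha,\xi_j)$ almost surely as well. These countably many identities hold simultaneously. ∎

## S2 Proofs for Section 3

We work under the hypotheses of Theorem 2, with $n$ large enough that $\varepsilon_n\le1$. Constants $c,C>0$ do not depend on $n$.

A *feature* $a$ is one of the motifs, the single edge, the response, or a coordinate of $X$. The single edge is included to handle $T$, and it does not change (2). For the motifs and the edge, put $B_a=B$. We regard the other features as weighted one-vertex motifs: $r_a=1$, $s_a=0$, the only copy in $\mathcal C_a(i)$ is the vertex $i$, and $B_a$ of that copy is the value of the feature at $i$. In all cases put $W_{ia}=\operatorname{avg}_{F\in\mathcal C_a(i)}B_a(F)$.

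Fix features $a,b$ and let $k=r_a+r_b-1$. A *pair* $\pi=(i,F,F')$ consists of a node $i$ and copies $F\in\mathcal C_a(i)$, $F'\in\mathcal C_b(i)$. Its vertex set is $V(\pi)=V(F)\cup V(F')$, and its weight is $K_\pi=B_a(F)B_b(F')$. Call $\pi$ *proper* if the copies share only $i$, that is, if $|V(\pi)|=k$. Let $\mathcal P$ be the set of pairs and $\mathcal P_0$ the set of proper pairs. Define
$$
G_{ab}=\operatorname*{avg}_{\pi\in\mathcal P}K_\pi=\frac1n\sum_{i=1}^nW_{ia}W_{ib},\qquad 
G^0_{ab}=\operatorname*{avg}_{\pi\in\mathcal P_0}K_\pi .
$$
A given vertex set carries a bounded number of pairs. Therefore $|\mathcal P_0|\asymp n^k$ and $|\mathcal P_0|/|\mathcal P|=1-O(1/n)$.

Let $h_{ab}(\tau_1,\dots,\tau_k)$ be the average of $E(K_\pi\mid\tau)$ over the pairs with vertex set $[k]$. This kernel is symmetric, square integrable and free of $n$. Put
$$
\Gamma_{ab}=Eh_{ab},\qquad 
\psi_{ab}(\tau_1)=k\{E(h_{ab}\mid\tau_1)-\Gamma_{ab}\},\qquad 
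\bar\psi_{ab}=\frac1n\sum_{i=1}^n\psi_{ab}(\tau_i).
$$
The two factors of a proper pair are independent given $\tau_i$. Averaging over the copies on two fixed vertex sets therefore gives
$$\Gamma_{ab}=E\{E(W_{1a}\mid\tau_1)\,E(W_{1b}\mid\tau_1)\}.$$
In block notation, $\Gamma_{LL}=\Lambda$ and $\Gamma_{LY}=\gamma$.

### S2.1 Lemmas for the Gram Matrix

For a list of copies $F_1,\dots,F_t$ of features, with union $U$, define the numbers of *excess vertex coincidences* and of *repeated edges* by
$$
x=\sum_{l=1}^t\{v(F_l)-1\}-\{v(U)-1\},\qquad y=\sum_{l=1}^te(F_l)-e(U).
$$

**Lemma S1** (Cost of an Overlap). *Suppose each copy after the first shares a vertex with an earlier one. Then $x\ge0$. If $x\ge1$, then $n^{-x}\rho_n^{-y}\le\varepsilon_n$.*

*Proof.* For $l\ge2$, let $H_l=F_l\cap(F_1\cup\dots\cup F_{l-1})$, a nonempty subgraph of $F_l$. Then $x=\sum_{l\ge2}\{v(H_l)-1\}$ and $y=\sum_{l\ge2}e(H_l)$, so
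$$n^{-x}\rho_n^{-y}=\prod_{l\ge2}n^{1-v(H_l)}\rho_n^{-e(H_l)}.$$
A factor equals $1$ if $v(H_l)=1$, and is at most $\varepsilon_n\le1$ otherwise. ∎

The next lemma is the second-moment calculation on which Theorem 2 rests.

**Lemma S2** (Linearization). *For all features $a,b$, with subscripts omitted and $\|\cdot\|_2$ denoting the $L^2$ norm,*
$$
\|G^0-\Gamma-\bar\psi\|_2^2+\|G-EG-\bar\psi\|_2^2=O(\varepsilon_n/n),\qquad EG-\Gamma=O(\varepsilon_n).
$$

*Proof.* Subtract from each weight its mean and, if the pair is proper, its one-vertex projections:
$$
D_\pi=K_\pi-J_\pi,\qquad 
J_\pi=EK_\pi+\mathbf 1\{\pi\in\mathcal P_0\}\sum_{l\in V(\pi)}\{E(K_\pi\mid\tau_l)-EK_\pi\}.
$$
Over the proper pairs with a given vertex set $S$, the last sum averages to $k^{-1}\sum_{l\in S}\psi(\tau_l)$. Averaging this over $S$ gives $\bar\psi$. Hence
$$
G^0-\Gamma-\bar\psi=\operatorname*{avg}_{\mathcal P_0}D_\pi,\qquad 
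G-EG-\frac{|\mathcal P_0|}{|\mathcal P|}\,\bar\psi=\operatorname*{avg}_{\mathcal P}D_\pi .
$$
Since $|\mathcal P_0|/|\mathcal P|=1-O(1/n)$, the first claim follows once we show that
$$
n^{-2k}\sum_{\pi,\pi'\in\mathcal P}|E(D_\pi D_{\pi'})|=O(\varepsilon_n/n). \tag{S1}
$$
Below, $x$ and $y$ refer to the four copies in $\pi$ and $\pi'$, while $x_\pi$ and $y_\pi$ refer to the two copies in $\pi$. Note that $y_\pi+y_{\pi'}\le y$.

*Size of a term.* Let $i,i'$ be the nodes of $\pi,\pi'$, and put $N_i=1+|Y_i|+\|X_i\|$. Given $\tau$, distinct edges are independent and each is present with probability at most $C\rho_n$. Since $A_{lm}^2=A_{lm}$,
$$
E(|K_\pi|\mid\tau)\le C\rho_n^{-y_\pi}N_i^2,\qquad 
E(|K_\pi K_{\pi'}|\mid\tau)\le C\rho_n^{-y}N_i^2N_{i'}^2. \tag{S2}
$$
The variable $J_\pi$ is a function of $\tau$. By (S2), Jensen's inequality and $EN_i^4<\infty$, it satisfies $\|J_\pi\|_2\le C\rho_n^{-y_\pi}$. Expand $(K_\pi-J_\pi)(K_{\pi'}-J_{\pi'})$, condition on $\tau$, and apply the Cauchy–Schwarz inequality to each of the four terms. This gives
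$$
|E(D_\pi D_{\pi'})|\le C\rho_n^{-y}. \tag{S3}
$$

*Terms that vanish.* The variable $D_\pi$ has mean zero and depends only on the $\tau_l$ and $\eta_{lm}$ with $l,m\in V(\pi)$. So vertex-disjoint pairs contribute nothing to (S1).

If $\pi$ and $\pi'$ meet, list the two copies of $\pi$, then a copy of $\pi'$ that meets one of them, then the remaining copy. Lemma S1 applies to this list, and
$$
|V(\pi)\cup V(\pi')|=2k-1-x. \tag{S4}
$$
If $x=0$, then (S4) forces both pairs to be proper and to share exactly one vertex $l$. Given $\tau_l$, the variables $D_\pi$ and $D_{\pi'}$ are then independent, and both have mean zero by construction. These terms also vanish.

*The remaining terms.* Only boundedly many values $(x,y)$ with $x\ge1$ occur. By (S4), each occurs for $O(n^{2k-1-x})$ choices of $(\pi,\pi')$. By (S3) and Lemma S1, its contribution to (S1) is
$$O(n^{-1}\,n^{-x}\rho_n^{-y})=O(\varepsilon_n/n).$$
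This proves (S1).

*The mean.* An improper pair has $k-x_\pi$ vertices, with $x_\pi\ge1$. By (S2) and Lemma S1, the improper pairs with a given value of $(x_\pi,y_\pi)$ contribute $O(n^{-x_\pi}\rho_n^{-y_\pi})=O(\varepsilon_n)$ to $EG$. The proper pairs contribute $\{1-O(1/n)\}\Gamma$. ∎

The variable $T$ is the entry $G_{ab}$ in which $a$ is the intercept and $b$ is the single edge, and $ET=1$. So Lemma S2 covers $T$ as well.

The target $\widetilde\beta$ has the estimated sparsity level inside an expectation. The next lemma removes it. It is needed only for statements about $\widetilde\beta$.

**Lemma S3** (Effect of the Estimated Sparsity Level). *Let $s=s_a+s_b\ge1$, and let $\widehat G=T^{-s}G_{ab}$, taken to be zero when $T=0$. Then $E\widehat G=EG_{ab}+O(1/n)$.*

*Proof.* Write $G=G_{ab}$ and $\Delta=\widehat G-G+s(T-1)EG$, so that $E\Delta=E\widehat G-EG$. By Lemma S2, $EG$ is bounded, and $G$ and $T$ have variance $O(1/n)$. On $\{T\ge1/2\}$, Taylor's theorem gives
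$$
|\Delta|=\big|(T^{-s}-1)(G-EG)+\{T^{-s}-1+s(T-1)\}EG\big|\le C|T-1||G-EG|+C(T-1)^2 .
$$
The right side has mean $O(1/n)$. Also $\|\Delta\|_2=O(n^{2s})$, because $T\ge n^{-2}$ whenever $T>0$. By the Cauchy–Schwarz inequality, it suffices to show that $\operatorname{pr}(T<1/2)\le2e^{-cn}$.

Changing one $\xi_i$ changes $E(T\mid\tau)=\operatorname{avg}_{l<m}w(\xi_l,\xi_m)$ by at most $2\|w\|_\infty/n$. The bounded differences inequality [6] therefore gives
$$\operatorname{pr}\{E(T\mid\tau)<3/4\}\le\exp\{-n/(32\|w\|_\infty^2)\}.$$
Outside this event, the number of edges is conditionally a sum of independent indicators with mean $\mu\ge\frac34\binom n2\rho_n$, which exceeds $n$ for large $n$. For $T<1/2$, this sum must fall below $2\mu/3$. By the Chernoff bound [5, 6], that has probability at most $e^{-\mu/18}$. ∎

### S2.2 Proofs of the Main Results

*Proof of Theorem 2.* Regard $G$, $G^0$, $\Gamma$ and $\psi$ as matrices indexed by the response and the regressors. Let $\psi_T$ be the function $\psi_{ab}$ belonging to $T$. Define
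$$
\Phi(M,t)=\operatorname{diag}(1,\dots,1,t^{s_1},\dots,t^{s_d})\,M_{LL}^{-1}M_{LY}.
$$
Since $\Lambda$ is invertible, $\Phi$ is continuously differentiable near $(\Gamma,1)$. Let $\dot\Phi$ be its derivative at that point.

If $r_a=1$ or $r_b=1$, every pair is proper, so $G^0_{ab}=G_{ab}$. The definitions in Section 2.2 and Lemma S3 now give
$$
\widehat\beta_{\rm mod}=\Phi(G^0,T),\quad 
\widehat\beta=\Phi(G,T),\quad 
\beta^*=\Phi(\Gamma,1),\quad 
\widetilde\beta=\Phi(EG,1)+O(1/n). \tag{S5}
$$
The first two identities hold when $T>0$ and the inverses exist. By Lemma S2, this has probability tending to one.

Again by Lemma S2, both $n^{1/2}(G^0-\Gamma,\,T-1)$ and $n^{1/2}(G-EG,\,T-1)$ equal
$$n^{-1/2}\sum_{i=1}^n\big(\psi(\tau_i),\psi_T(\tau_i)\big)+o_P(1).$$
The summands are i.i.d. and centered, with a finite covariance $\Sigma_\Psi$. Both vectors therefore converge in distribution to $N(0,\Sigma_\Psi)$.

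We have $EG\to\Gamma$, and $\Phi(u)-\Phi(u')=\{\dot\Phi+o(1)\}(u-u')$ as $u,u'\to(\Gamma,1)$. Parts (a) and (b) follow from (S5), with
$$
\Sigma_\beta=\dot\Phi\,\Sigma_\Psi\,\dot\Phi^{\mathsf T}. \tag{S6}
$$
This is LCL's covariance, since the $h_{ab}$ are their U-statistic kernels and $\Phi$ is their map $f\circ g$. Finally, (S5) and $EG-\Gamma=O(\varepsilon_n)$ give $\widetilde\beta-\beta^*=O(\varepsilon_n)$. Together with (b), this proves (c). ∎

*Proof of Proposition 3.* Here $Z_1$ is a positive combination of positive powers of $\xi_1$. It is therefore bounded and has variance $\sigma^2>0$. So the hypotheses of Theorem 2 hold, and $\beta^*_{\rm z}=1$.

Put $\delta_n=E(\check Z_1-Z_1)^2$. Since $E(\check Z_1\mid\xi_1)=Z_1$, equation (S5) gives
$$
\widetilde\beta_{\rm z}=\frac{\operatorname{cov}(\check Z_1,Z_1)}{\operatorname{var}(\check Z_1)}+O(1/n)=\frac{\sigma^2}{\sigma^2+\delta_n}+o(\varepsilon_n).
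$$
It remains to show that $\delta_n\ge c\,\varepsilon_n$. We have $\delta_n\ge E\operatorname{var}(\check Z_1\mid\tau)$. This conditional variance is the average, over $F,F'\in\mathcal C_1(1)$, of
$$
\operatorname{cov}\{B(F),B(F')\mid\tau\}=\rho_n^{-e(F\cap F')}\Big\{\prod_{F\cup F'}w(\xi_l,\xi_m)\Big\}\Big\{1-\prod_{F\cap F'}\rho_nw(\xi_l,\xi_m)\Big\}\ge0,
$$
where the products run over edges $\{l,m\}$.

Let $H$ attain the maximum in (2). It is an induced subgraph because $\rho_n<1$, and it has an edge because $\varepsilon_n>1/n$. Glue two copies of the motif along $H$, and place node $1$ in $H$. Labeling the other vertices produces at least $cn^{2r_1-v(H)-1}$ of the $O(n^{2r_1-2})$ choices of $(F,F')$. Each has expected conditional covariance at least $c\rho_n^{-e(H)}$, since $w>0$ almost everywhere and $\rho_nw\le1/2$. Therefore $\delta_n\ge c\,n^{1-v(H)}\rho_n^{-e(H)}=c\,\varepsilon_n$. ∎
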